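# Private Joins Without a Shared Seed: Appendable Sketches Have Error Exponent 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private data search platform collects one noisy summary from each data owner and estimates statistics of joins from those summaries. The Factorized Privacy Mechanism (FPM) of Saibot does this with no randomness shared between owners. It is also *appendable*: a known tuple can be added to a summary after its release. However, FPM perturbs all $d$ possible join keys, so its error grows as $\sqrt d$ even when each relation has only $n\ll d$ tuples.

We determine how far this error can be reduced while keeping both properties. Consider a fixed number $k$ of relations joined on one key. Assume that $\epsilon$ is constant, $\delta\le 1/(kn)$ is inverse polynomial, $d$ is polynomial in $n$, and each relation has at most $\ln n$ tuples per key. For $k=2$, the optimal worst-case error is $\tilde\Theta(\min\{\sqrt d,n^{3/4}\})$, whereas a shared random seed gives $\tilde O(\sqrt n)$. The lower bound allows arbitrary noise and arbitrary estimators, and needs only one owner's mechanism to be appendable. For larger $k$, the same rate is optimal up to a factor $n^\eta$, for any fixed $\eta>0$.

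## 1 Introduction

Task-based data search looks for relations that improve a requester's model when joined with its training data. Saibot [1] makes this search differentially private (DP). Each owner groups its relation by the join key, sums the monomials of its features, and adds noise once. The platform then multiplies summaries to evaluate joins and adds them to evaluate unions.

The difficulty is the key domain. To hide which keys it holds, an owner adds noise to every possible key, and a join accumulates all of this noise. When the domain has $n^2$ values, as composite keys easily do, the error is as large as the relation.

The usual remedy is to hash the keys. If two owners share a random hash function, private CountSketches [4, 5] give error $\tilde O(\sqrt n)$, matching the two-party lower bound [2, 3]. But this guarantee assumes that the data are independent of the hash function. A long-lived platform publishes that function once and accepts uploads afterwards. FPM needs no such assumption.

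*Can a mechanism keep the structure of FPM, use no shared seed, and still reach error $\sqrt n$?*

This paper shows that it cannot, and finds the right exponent. Let the requester have at most $m$ tuples and each provider at most $n\ge m$, and set

$$\mathcal E=\min\{\,m,\ \sqrt d,\ m^{1/2}n^{1/4}\,\}.$$

Under the parameter assumptions in the abstract, the contributions are:

- **A lower bound.** Without a shared seed, the size of a join has error $\tilde\Omega(\mathcal E)$ whenever the requester's mechanism is appendable (Theorem 2). For $m=n$ and $d\ge n^{3/2}$ this is $\tilde\Omega(n^{3/4})$. The best published bound that we know for this setting is $\Omega(\sqrt n)$ [2, 3].
- **A matching mechanism.** An appendable, seedless scheme has error $\tilde O(\mathcal E)$ for two relations (Theorem 1). For $m=n$, FPM is therefore optimal in this class, up to logarithms, until $d\approx n^{3/2}$, and can be improved beyond that point.
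- **Multi-way joins.** The error is $\tilde O(n^\eta\mathcal E)$ for any fixed number of relations sharing a key. The tool is a polynomial of nearly minimal degree that tests whether $k$ keys are equal.
- **Linear regression.** For well-conditioned joins with $m=n$ and $d\ge n^{3/2}$, the optimal slope error in this class is $\tilde\Theta(n^{-1/4})$, against $\tilde O(n^{-1/2})$ with a seed (Corollary 3).

**Note:** The body gives statements and proof sketches, and the appendices give complete proofs. We do not prove the lower bound for requesters whose mechanism is not appendable.

## 2 Seedless Private Join Aggregation

This section defines the statistics, the mechanisms and the error measure.

### 2.1 Join Statistics

**Data Model.** A relation is a multiset of tuples. A tuple $t$ has a key $t[J]\in[d]$ and a constant number of features in $[-1,1]$. The requester holds $R_1$, and providers hold $R_2,\dots,R_k$. An input is *admissible* if $|R_1|\le m$, every $|R_i|\le n$, and no relation has more than $\ln n$ tuples with one key. The bounds $m\le n$ and $d\geq 2$ are public.

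**Statistics.** Let $g_i$ be a monomial of order at most two in the features of $R_i$. The sufficient statistics of linear regression over the join have the form

$$Z=\sum_{\substack{t_1\in R_1,\dots,t_k\in R_k\\ t_1[J]=\dots=t_k[J]}}\ \prod_{i=1}^k g_i(t_i).$$

The *count* is the case in which every $g_i=1$.

### 2.2 Privacy Primer

As in [1], two relations are neighbours if they differ by replacing one tuple. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if

$$\Pr[\mathcal M(R)\in E]\le e^\epsilon\Pr[\mathcal M(R')\in E]+\delta$$

for all neighbours $R,R'$ and all events $E$.

**Gaussian Mechanism** [8, Theorem A.1]. Let $\epsilon,\delta\in(0,1)$. A vector query of $\ell_2$-sensitivity $\Delta$ becomes $(\epsilon,\delta)$-DP when each coordinate receives independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$.

We treat $\epsilon$, $k$ and $\eta$ as constants, so the upper bounds may assume $\epsilon<1$. Tildes hide factors polynomial in $\ln n$, $\ln d$ and $\ln(1/\delta)$.

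### 2.3 The Problem

**Trust Model.** Each owner sends one message to an untrusted platform. A *seedless scheme* consists of $(\epsilon,\delta)$-DP mechanisms $\mathcal M_1,\dots,\mathcal M_k$ with independent coins, and an estimator $\hat Z$ computed from their outputs. Public parameters are allowed, but they are fixed before the input is chosen.

**Definition 1 (Appendable Mechanism).** $\mathcal M$ is *appendable* if there is a randomized map $\mathrm{Add}$ such that $\mathrm{Add}(\mathcal M(R),t)$ has the same law as $\mathcal M(R\cup\{t\})$, for every $R$ and $t$.

**Example 1.** Every release of the form $\sum_{t\in R}\Phi(t)+\text{noise}$ is appendable. The sum may lie in any abelian group, the noise may have any data-independent law, and the owner may choose $\Phi$ at random and publish it. This includes FPM and all noisy linear sketches. Per-tuple randomization is appendable. So is a bitmap or Bloom filter under randomized response, because the affected bits can be resampled.

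**Problem 1.** The *error* of a scheme is the least $\alpha$ such that $\Pr[|\hat Z-Z|>\alpha]\le 1/3$ on every admissible input. Find the smallest error of a seedless scheme whose mechanisms are appendable.

## 3 Key-Fingerprint Mechanism

The Key-Fingerprint Mechanism (KFM) groups tuples by key *intervals*. It distinguishes keys within an interval by fingerprints, which it treats as extra features. We first construct an equality test on fingerprints, then give the algorithm, and finally compare it with other mechanisms.

### 3.1 Equality Polynomial

Let $0<\rho\le1$ and $\ell=\lceil4\rho^{-2}\ln d\rceil$. Fix unit vectors $v_1,\dots,v_d\in\mathbb R^\ell$ with $|\langle v_a,v_b\rangle|\le\rho$ for $a\ne b$. They exist by Hoeffding's inequality and a union bound for normalized random sign vectors. One choice works for all inputs, so it is not a seed.

For keys $a_1,\dots,a_k$, write $w_{ij}=\langle v_{a_i},v_{a_j}\rangle$. Suppose that a polynomial of degree $K$ in these numbers equals $1$ when all keys agree and is $O(\rho^D)$ otherwise. We will obtain bias $\tilde O(m\rho^D)$ and noise $\tilde O(\sqrt n\,\rho^{-K})$.

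**Example 2.** For $k=2$, the polynomial $w_{12}$ has $K=D=1$, which gives $n^{3/4}$ when $m=n$. For $k=3$, the natural choice $w_{12}w_{13}w_{23}$ has $K=3$ and $D=2$, which gives only $n^{4/5}$.

The next lemma brings $K/D$ arbitrarily close to $1$.

**Lemma 1 (Equality Polynomial).** *For all $k\ge2$ and $D\ge1$, there is a polynomial $P$ of degree at most $K=D+\binom k2-1$, depending only on $k$ and $D$, such that $P(w)=1$ if $a_1=\dots=a_k$, and $|P(w)|\le C_{k,D}\,\rho^D$ otherwise.*

The proof is in Appendix A. Define

$$\varphi(a)=(1,\ v_a,\ v_a^{\otimes2},\ \dots,\ v_a^{\otimes K}).$$

This is the order-$K$ monomial annotation of [1], applied to the fingerprint. Expanding the inner products in $P$ gives a $k$-linear form $\Lambda$ with $\Lambda(\varphi(a_1),\dots,\varphi(a_k))=P(w)$.

### 3.2 Algorithm

Round $d$ up to $2^h$. Let $G$ bound the number of feature monomials of a relation.

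**Algorithm 1 (KFM).**

*Owner $i$:*

1. For each dyadic interval $I\subseteq[d]$, compute the number $c_i(I)$ of tuples with key in $I$.
2. For each such $I$ and each monomial $g$, compute $A_{i,g}(I)=\sum_{t\in R_i:\,t[J]\in I}g(t)\,\varphi(t[J])$.
3. Release noisy values $\tilde c_i,\tilde A_i$ by the Gaussian mechanism, with $\Delta=2\sqrt{(h+1)(1+G(K+1))}$ and $\sigma=2\Delta\sqrt{\ln(1.25/\delta)}/\epsilon$.

*Platform:*

4. Set $\tau=\sigma\sqrt{2k\ln(800d)}$. Starting from $[d]$, halve an interval whenever $|I|>1$ and $\sum_i\tilde c_i(I)>2\tau$. Let $\mathcal P$ be the resulting partition.
5. Return $\hat Z=\sum_{I\in\mathcal P}\Lambda\big(\tilde A_{1,g_1}(I),\dots,\tilde A_{k,g_k}(I)\big)$.

**Theorem 1 (Upper Bound).** *Fix $k\ge2$ and $\epsilon,\eta>0$, and let $0<\delta<1$. There is a seedless scheme with appendable mechanisms such that, for each statistic $Z$ and each admissible input, with probability at least $0.99$,*

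$$|\hat Z-Z|=\begin{cases}\tilde O(\mathcal E)&\text{if }k=2,\\ \tilde O(n^\eta\,\mathcal E)&\text{if }k\ge3.\end{cases}$$

*Proof Sketch.* Returning zero attains the first term of $\mathcal E$, and FPM attains the second. For the third, KFM finds $\tilde O(n)$ intervals, each holding $\tilde O(1)$ tuples. Each requester tuple thus meets few false partners, and noise enters only once per interval. Balancing the two errors gives the bound. See Appendix A. ∎

### 3.3 Comparison of Mechanisms

**Proposition 1.** *For $k=2$, $m=n$ and sufficiently large $d$, the errors on admissible inputs are as follows.*

| Mechanism | Needs a shared seed independent of the data | Error |
|---|---|---|
| FPM with its product estimator [1] | No | $\tilde\Theta(\sqrt d)$ |
| KFM | No | $\tilde O(n^{3/4})$ |
| Private CountSketch [4, 5] | Yes | $\tilde O(\sqrt n)$ |

The first and last rows are standard calculations, recalled in Appendix A.

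**Remark.** These are statements about asymptotic accuracy. A KFM release has $O(d\,\ell^K)$ entries, and we have not optimized its size or its logarithmic factors.

## 4 A Close Look at Appendable Mechanisms

This section shows that no choice of sketch, noise or estimator improves the exponents in Theorem 1.

**Theorem 2 (Lower Bound).** *For every $k\ge2$ and $\epsilon>0$ there are $c_0,C>0$ with the following property. Let $n\ge3$ and $0\le\delta\le1/(kn)$, and suppose that*

$$\mathcal E^-:=\min\Big\{\frac m{(\ln n)^{3/2}},\ \sqrt d,\ \frac{m^{1/2}n^{1/4}}{(\ln n)^{1/4}}\Big\}\ge C .$$

*Then every seedless scheme in which $\mathcal M_1$ is appendable has error at least $c_0\mathcal E^-$ for the count.*

*Proof Sketch.* We use $N\approx(\mathcal E^-)^2$ keys. Privacy makes the requester's mechanism insensitive to a subspace of $\mathbb R^N$ of dimension at least $N/2$. Appendability makes the same subspace work whatever the other tuples are. Let $Q$ be the projection onto it.

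Adding a multiple of $Q$ to the joint law of a provider key and a requester key creates matches, because $Q$ has large trace. It barely changes the releases. The obstacle is that negative entries of $Q$ can make probabilities negative.

We therefore split $Q$ by the size of its entries:

- **Large entries** are few. We realize the positive ones as planted pairs in one input distribution, and the negative ones as planted pairs in the other.
- **Small entries** are many. We average them over a large pool of provider tuples, where they mostly cancel, and use the average to tilt the requester's key.

Neither part need be hard to detect alone. We arrange the tilts so that, at each step of a hybrid argument, the planted provider tuple is exchangeable with the pool. The two parts then add up to $Q$ in conditional expectation. The counts differ by $\Omega(\sqrt N)$, while the releases remain close in total variation. See Appendix B. ∎

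**Published Seeds.** Suppose a scheme does use a seed, and is private and appendable for each value of it. Theorem 2 applies to each value separately. So for *every* published seed, some admissible input has error $\Omega(\mathcal E^-)$.

**Post-processing.** The theorem also covers any post-processing of an appendable DP release, such as thresholding or compression, because the estimator can perform that step itself.

## 5 Consequences for Linear Regression

Consider the regression of $y$ on $x$, with an intercept, over $R_1[J,y]\Join R_2[J,x]$. As in [1], we compare the private slope with the non-private least-squares slope. Call an admissible input *well-conditioned* if its join has at least $n/2$ tuples and $x$ has variance at least $1/2$ on the join.

**Corollary 3 (Error of the Slope).** *Let $m=n$, $n\le d\le n^{O(1)}$ and $n^{-O(1)}\le\delta\le1/(2n)$, with $\epsilon$ constant. Among seedless schemes with appendable mechanisms, the optimal slope error on well-conditioned inputs is*

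$$\tilde\Theta\big(\min\{\sqrt d/n,\ n^{-1/4}\}\big).$$

*With a shared seed, error $\tilde O(n^{-1/2})$ is achievable.*

The proof is in Appendix C.

## 6 Related Works

**Two-Party Privacy.** McGregor et al. [2] and Haitner et al. [3] prove lower bounds of order $\sqrt n$ for private inner products. Their bounds cover interactive protocols, so they do not separate seeded from seedless schemes. Amorino and Gloter [19] and Auddy, Cai and Chakraborty [20] study private estimation from vertically partitioned records. Our bound arises from not knowing which records match.

**Private Sketches.** Pagh and Sejer [4] analyze join size estimation with the private CountSketch [5]. Private sketches for distinct counts appear in [6, 7]. These methods rely on common random hash functions.

**Shared Randomness.** Public and private coins are separated for simultaneous messages in [10, 11], and sketches with adversarial inputs are studied in [12, 13]. Those results concern communication or space. Lemma B.2 adapts an idea of Acharya, Canonne and Tyagi [9], who place perturbations in the least informative eigenspace of a private-coin channel. The new step here is to realize such a perturbation with sparse relations. Lemma B.4 uses the composition calculation of Rényi DP [18].

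**Fingerprints and Trees.** Nearly orthogonal vectors underlie the deterministic sketches of [14], and Alon [15] bounds their dimension from below. Noisy dyadic counts and private partitions are standard [16, 17]. KFM combines these tools with the monomial annotations of [1] and with Lemma 1.

## 7 Conclusions

In the parameter range studied here, FPM is nearly optimal among seedless appendable mechanisms until the key domain reaches $n^{3/2}$. Beyond that point the optimal error exponent is $3/4$, for any fixed number of size-$n$ relations sharing a key. We leave open whether the exponent stays $3/4$ without appendability, and the optimal dependence on small $\epsilon$.

## A Upper Bounds

### Proof of Lemma 1

For a partition $\pi$ of $[k]$, let $\mathcal A_\pi$ be the affine space of arrays $(w_{ij})_{i<j}$ with two properties:

- $w_{ij}=1$ when $i,j$ lie in the same block.
- Otherwise $w_{ij}=u_{BB'}$ depends only on the unordered pair of blocks containing $i$ and $j$.

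We use the $u_{BB'}$ as coordinates on $\mathcal A_\pi$. Let $\omega_\pi=\prod(1-w_{ij})$, where the product is over the pairs that $\pi$ separates.

Start with $P=1$. Process the partitions with at least two blocks, in nondecreasing order of their number of blocks.

At $\pi$, the restriction of $\omega_\pi$ to $\mathcal A_\pi$ equals $1$ at $u=0$. Let $U$ be the Taylor polynomial of degree $D-1$ of $P/\omega_\pi$ on $\mathcal A_\pi$ at that point. Regard $U$ as a polynomial in $w$ by replacing each $u_{BB'}$ with one representative $w_{ij}$. Replace $P$ by $P-\omega_\pi U$. The restriction of the new $P$ to $\mathcal A_\pi$ has no monomial of degree below $D$, and $\deg P\le D-1+\binom k2$.

Let $\pi'\ne\pi$ have no more blocks than $\pi$. Then $\pi'$ does not refine $\pi$, so some pair is together in $\pi'$ and separated in $\pi$. Hence $\omega_\pi$ vanishes on $\mathcal A_{\pi'}$. The update therefore preserves the restrictions to all earlier spaces, and the value $1$ for the one-block partition.

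Finally, given keys that are not all equal, let $\pi$ group the equal ones. Their array lies in $\mathcal A_\pi$ with all $|u_{BB'}|\le\rho\le1$. Thus $|P(w)|\le C_{k,D}\rho^D$. ∎

### Proof of Theorem 1

The scheme uses the best of three options for the public values $m,n,d$.

**The first two terms.** Returning zero has error at most $m(\ln n)^{k-1}$. The FPM estimate is unbiased and is a sum of $d$ independent products. Each product has second moment at most $(\ln^2n+\sigma_0^2)^k$, where $\sigma_0=\tilde O(1)$ is the noise scale of FPM. Chebyshev's inequality gives error $\tilde O(\sqrt d)$.

If $m<\sqrt n$, then $m<m^{1/2}n^{1/4}$ and we are done. Otherwise we also analyze KFM.

**Privacy.** A tuple contributes to $h+1$ intervals, and $\|\varphi(a)\|^2=K+1$. Its total contribution has norm at most $\Delta/2$, so the sensitivity is at most $\Delta$. KFM is appendable by Example 1.

**The partition.** There are fewer than $2d$ dyadic intervals. By the Gaussian tail bound, all sums $\sum_i\tilde c_i(I)$ are within $\tau$ of their true values with probability at least $0.995$. Condition on noisy counts with this property. The noise in the $\tilde A_i$ is independent of them.

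Every interval that is split contains a tuple, so $|\mathcal P|\le1+knh$. Every interval of $\mathcal P$ either holds at most $3\tau$ tuples or is a single key. Thus each relation has at most $W=3\tau+\ln n=\tilde O(1)$ tuples in it.

**Bias.** By multilinearity and independence, $\mathbb E\hat Z$ is the sum of $P(w)\prod_ig_i(t_i)$ over all $(t_1,\dots,t_k)$ lying in one interval of $\mathcal P$. The terms with equal keys sum to $Z$. There are at most $mW^{k-1}$ other terms. By Lemma 1, the bias is $\tilde O(m\rho^D)$.

**Variance.** A product of $e\le K$ inner products expands into $\ell^e$ terms, one for each choice of a coordinate in each inner product. Different choices select different tuples of coordinates of $\varphi(a_1),\dots,\varphi(a_k)$. The coefficient tensor of this product therefore has Euclidean norm $\ell^{e/2}$. Summing over the monomials of $P$ gives $\|\Lambda\|=O(\ell^{K/2})$.

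The vector $\tilde A_{i,g_i}(I)$ has a second-moment matrix of operator norm at most $(K+1)W^2+\sigma^2$. These vectors are independent across $i$. So the summand for $I$ has second moment at most

$$\|\Lambda\|^2\big((K+1)W^2+\sigma^2\big)^k=\tilde O(\rho^{-2K}).$$

The summands are independent across $I$. By Chebyshev's inequality, with conditional probability at least $0.995$,

$$|\hat Z-Z|=\tilde O\big(m\rho^D+\sqrt n\,\rho^{-K}\big).$$

**Parameters.** Choose $\rho^D=n^{1/4}m^{-1/2}\in[n^{-1/4},1]$. The error becomes

$$\tilde O\big(m^{1/2}n^{1/4}\cdot n^{(K-D)/(4D)}\big).$$

For $k=2$, take $K=D=1$. For $k\ge3$, the difference $K-D=\binom k2-1$ is fixed, so a large constant $D$ makes the last exponent at most $\eta$. ∎

### Proof of Proposition 1

The upper bounds for FPM and KFM were proved above. Let $X,Y\in\mathbb R^d$ be the per-key sums of $g_1,g_2$.

Given $\tilde Y$, the FPM estimate $\langle\tilde X,\tilde Y\rangle$ is Gaussian with variance $\sigma_0^2\|\tilde Y\|^2$. The coordinates of $\tilde Y$ are independent, and each has magnitude at least $\sigma_0$ with probability at least $0.3$. The variance is therefore $\Omega(d)$ with probability tending to $1$, so the error is $\Omega(\sqrt d)$.

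For CountSketch, use $n$ buckets, shared random signs, and Gaussian noise of scale $\sigma_1=\tilde O(1)$. The inner product of the sketches is unbiased, with variance at most

$$2\|X\|^2\|Y\|^2/n+\sigma_1^2(\|X\|^2+\|Y\|^2)+n\sigma_1^4 .$$

This is $\tilde O(n)$, because $\|X\|^2,\|Y\|^2\le n\ln n$. ∎

## B Lower Bound

We prove Theorem 2. All features take a fixed value, so we identify tuples with keys. All providers hold the same relation. By composition, their joint release is $(\epsilon',\delta')$-DP in that relation, where $\epsilon'=k\epsilon$ and $\delta'=k\delta$. The requester's release is also $(\epsilon',\delta')$-DP.

For a signed measure, $\|\cdot\|_1$ denotes its total mass in absolute value. The standard basis vectors are $e_a$.

### B.1 Parameters

Let $C_0=2e^{\epsilon'/2}+1$ and $c=1/(200C_0^2)$. Set

$$N=\Big\lfloor\frac{(\mathcal E^-)^2}{1000}\Big\rfloor,\qquad L=\ln N,\qquad r=\Big\lfloor\min\Big\{\frac n2,\frac N{L^2}\Big\}\Big\rfloor,$$

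$$T=\big\lceil N\sqrt{L/r}\,\big\rceil,\qquad \kappa=\sqrt{\frac r{NL}},\qquad \theta=\frac{c\sqrt N}T .$$

A large constant $C$ makes $N$ large, and $o(1)$ refers to $N\to\infty$. We have $N\le\min\{d,n^2\}$, so $L\le2\ln n$ and $\delta'\le N^{-1/2}$.

Since $r\ge\min\{n/3,\,N/(2L^2)\}$, the definition of $\mathcal E^-$ gives

$$T\le\max\big\{2N\sqrt{3L/n},\ 2\sqrt{2NL^3}\big\}\le m/3 .$$

If $r=\lfloor n/2\rfloor$, this implies $T\le r$. Otherwise $T\le2\sqrt{2NL^3}\le r$ for large $N$. We record

$$T\le\min\{m,r\},\quad 2r\le\min\{n,N\},\quad \theta\le c\kappa,\quad \kappa\le\tfrac14,\quad \frac{Tr}N\le2\sqrt{N/L}. \tag{1}$$

### B.2 An Insensitive Subspace

**Lemma B.1.** *Let $\mu_1,\dots,\mu_N$ be probability measures with $\mu_b(E)\le e^{\epsilon'}\mu_1(E)+\delta'$ for all $b$ and $E$. Then $\mu_b=\psi_b\mu_1+\zeta_b$, where $\psi_b\geq0$, $\int\psi_b^2\,d\mu_1\le e^{\epsilon'}$, and $\zeta_b$ is a nonnegative measure of mass at most $\delta'$.*

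*Proof.* Let $\zeta_b$ be the positive part of $\mu_b-e^{\epsilon'}\mu_1$. Its mass is at most $\delta'$. The remainder has a density $\psi_b\in[0,e^{\epsilon'}]$ with integral at most $1$. ∎

Write $\mu_{R,b}$ for the law of $\mathcal M_1(R\cup\{b\})$.

**Lemma B.2.** *There is an orthogonal projection $Q$ on $\mathbb R^N$ with $Q\mathbf 1=0$ and $\operatorname{tr}Q\ge N/2$ such that, for every relation $R$ and every $v\in\mathbb R^N$,*

$$\Big\|\sum_b(Qv)_b\,\mu_{R,b}\Big\|_1\le C_0\|v\|_2 .$$

*Proof.* One-tuple relations are neighbours, so Lemma B.1 applies to $\mu_b=\mu_{\emptyset,b}$. Define $\Psi v=\sum_bv_b\psi_b\in L^2(\mu_1)$. Then $\operatorname{tr}\Psi^*\Psi\le e^{\epsilon'}N$, so at most $N/4$ eigenvalues of $\Psi^*\Psi$ exceed $4e^{\epsilon'}$.

Let $Q$ project onto the vectors orthogonal to the corresponding eigenvectors and to $\mathbf 1$. Its rank is at least $3N/4-1\ge N/2$. For $R=\emptyset$, the left side is at most

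$$\|\Psi Qv\|_{L^2}+\delta'\|Qv\|_1\le\big(2e^{\epsilon'/2}+\delta'\sqrt N\big)\|v\|_2\le C_0\|v\|_2 .$$

Appending the tuples of $R$ is a single Markov kernel that maps $\mu_b$ to $\mu_{R,b}$ for every $b$. Markov kernels do not increase $\|\cdot\|_1$. ∎

This is the only use of appendability.

Write $Q=H+S$, where $H$ keeps the entries of magnitude greater than $\kappa$. Write $H=H^+-H^-$ for its entrywise positive and negative parts. These matrices are symmetric. Each column of $Q$ has Euclidean norm at most $1$, and $S\mathbf 1=-H\mathbf 1$. Therefore

$$\|He_a\|_1\le1/\kappa,\qquad |S_{ab}|\le\kappa,\qquad \|Se_a\|_2\le1,\qquad \|S\mathbf 1\|_\infty\le1/\kappa. \tag{2}$$

The diagonal of $Q$ is nonnegative. So $H^-$ has zero diagonal, and $\operatorname{tr}H^+\ge N/2-\kappa N\ge N/4$.

### B.3 Two Input Distributions

The provider keys $a_1,\dots,a_{T+r-1}$ are independent and uniform on $[N]$. For $1\le j\le T$, put

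$$y_j=\sum_{j<s\le T}e_{a_s},\qquad z=\sum_{s>T}e_{a_s}.$$

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Let $\operatorname{clip}$ truncate each coordinate to $[-\frac1{8N},\frac1{8N}]$. Define

$$q_j^0=\frac{\mathbf 1}N+\Pi\Big(\theta H^-e_{a_j}+\operatorname{clip}\big(\tfrac\theta rSy_j\big)\Big),$$

$$q_j^1=\frac{\mathbf 1}N+\Pi\Big(\theta H^+e_{a_j}+\operatorname{clip}\big(\tfrac\theta rS(y_j+e_{a_j}+z)\big)\Big).$$

Both vectors sum to $1$. By (1) and (2), $\theta\|H^\pm e_a\|_1\le c$. Hence, for every $b$,

$$q^0_j(b)-\theta H^-_{ba_j}\quad\text{and}\quad q^1_j(b)-\theta H^+_{ba_j}\quad\text{lie in }\Big[\frac1{2N},\frac2N\Big]. \tag{3}$$

In particular, both are probability vectors.

In *world* $i\in\{0,1\}$, the requester's keys $b_1,\dots,b_T$ are independent given the provider keys, and $b_j$ has law $q_j^i$.

**Lemma B.3.** *We have*

$$q_j^1-q_j^0=\theta\,\Pi\Big(He_{a_j}+\frac1rS(e_{a_j}+z)\Big)+\xi_j,\qquad\text{with }\ \mathbb E\|\xi_j\|_1\le16N^{-11}.$$

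*Proof.* The remainder $\xi_j$ vanishes unless clipping changes a coordinate.

Each coordinate of $Sy_j$ or $S(y_j+e_{a_j}+z)$ is a sum of at most $2r$ independent variables bounded by $\kappa$. By (2) and the identity $r/N=\kappa^2L$, its mean has magnitude at most $2\kappa L$ and its variance is at most $2\kappa^2L$. By Bernstein's inequality, it deviates from its mean by more than $20\kappa L$ with probability at most

$$2\exp\Big(-\frac{400L}{4+80/3}\Big)\le2N^{-13}.$$

Without such a deviation, its magnitude after multiplication by $\theta/r$ is at most $22c\kappa^2L/r=22c/N\le1/(8N)$. So clipping acts with probability at most $4N^{-12}$.

Before clipping, all coordinates have magnitude at most $2\theta\kappa\le1$. Since $\Pi$ at most doubles $\ell_1$ norms, we always have $\|\xi_j\|_1\le4N$. ∎

### B.4 The Releases Are Close

In *hybrid* $j$, draw $b_s$ from $q_s^1$ for $s\le j$ and from $q_s^0$ for $s>j$. Hybrids $0$ and $T$ are the two worlds.

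Fix $1\le j\le T$. Let $V$ consist of the providers' releases and the keys $(b_s)_{s\ne j}$. The joint law of $V$ and the provider keys is the same in hybrids $j-1$ and $j$. Let $p=\mathbb E[e_{a_j}\mid V]$ be the posterior law of $a_j$.

**Lemma B.4.** $\mathbb E\|p\|_2\le C_0/\sqrt N$.

*Proof.* By Jensen's inequality, it suffices to prove the bound for the posterior $p'$ that also conditions on all provider keys except $a_j$. Fix those keys.

Given $a_j=a$, the law of $V$ is a product $\nu_a\otimes\lambda_a$. Here $\nu_a$ is the law of the providers' releases, and $\lambda_a=\bigotimes_{s\ne j}q_{s,a}$ is the law of the other requester keys.

For $s>j$, the factor $q_{s,a}$ does not depend on $a$. For $s<j$, it depends on $a$ only inside the clipping. Both $\operatorname{clip}$ and $\Pi$ are $\ell_2$ contractions, so $\|q_{s,a}-q_{s,1}\|_2\le2\theta/r$. By (3) and (1),

$$\sum_b\frac{q_{s,a}(b)^2}{q_{s,1}(b)}\le1+\frac{8N\theta^2}{r^2}\le1+\frac{8c^2}{rL}.$$

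There are at most $T\le r$ factors, so $\int(d\lambda_a/d\lambda_1)^2\,d\lambda_1\le2$.

Let $F_a$ be the density of $\nu_a\otimes\lambda_a$ with respect to a common dominating measure. Since $a_j$ is uniform, Bayes' rule gives

$$\mathbb E\|p'\|_2=\frac1N\int\Big(\sum_aF_a^2\Big)^{1/2}.$$

The right side does not depend on the dominating measure.

Split $\nu_a=\psi_a\nu_1+\zeta_a$ by Lemma B.1, and apply the triangle inequality. By Cauchy–Schwarz under $\nu_1\otimes\lambda_1$, the first parts contribute at most $\frac1N\sqrt{2e^{\epsilon'}N}$. Bounding the $\ell_2$ norm by the $\ell_1$ norm, the second parts contribute at most $\delta'$. The total is at most $C_0/\sqrt N$. ∎

**Lemma B.5.** *For large $N$, the joint laws of all releases in the two worlds have total variation distance at most $0.01$.*

*Proof.* Consider the $r$ keys $a_j,a_{T+1},\dots,a_{T+r-1}$. Given all provider keys, the law of $V$ is unchanged by permuting these $r$ keys, for three reasons:

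- The providers' releases depend only on the multiset of keys.
- For $s<j$, the law $q_s^1$ depends on these keys only through $e_{a_j}+z$.
- For $j<s\le T$, the law $q_s^0$ does not depend on them.

The keys are i.i.d., so they remain exchangeable given $V$. Hence $\mathbb E[e_{a_j}+z\mid V]=rp$. Lemma B.3 and $\Pi Q=Q$ now give

$$\mathbb E[q_j^1-q_j^0\mid V]=\theta\,\Pi(H+S)p+\mathbb E[\xi_j\mid V]=\theta Qp+\mathbb E[\xi_j\mid V].$$

The left side is the difference between the conditional laws of $b_j$ given $V$ in hybrids $j$ and $j-1$.

The requester's coins are independent of the providers' coins. So, given $V$ and $b_j=b$, its release has law $\mu_{R,b}$ with $R=\{b_s:s\ne j\}$. By Lemmas B.2, B.3 and B.4, the joint laws of $V$ and this release in the two hybrids differ in $\|\cdot\|_1$ by at most

$$\theta C_0\,\mathbb E\|p\|_2+\mathbb E\|\xi_j\|_1\le\frac{\theta C_0^2}{\sqrt N}+16N^{-11}.$$

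Discard the requester's keys and sum over $j$. The total is at most $cC_0^2+16N^{-10}\le0.01$. ∎

### B.5 The Counts Are Far Apart

**Lemma B.6.** *With probability $1-o(1)$, the input in each world is admissible, $Z\le c\sqrt N/100$ in world $0$, and $Z\ge c\sqrt N/8$ in world $1$.*

*Proof.* **Admissibility.** The size bounds follow from (1). Fix a key $b$ and a set $B$ of requester positions. By (2), (3) and the independence of the $a_j$, in either world

$$\Pr[b_j=b\text{ for all }j\in B]\le\prod_{j\in B}\mathbb E\Big[\frac2N+\theta|H_{ba_j}|\Big]\le(3/N)^{|B|}.$$

The final bound also holds for provider positions. Each relation has at most $N$ tuples. So the probability that it repeats some key $u=\lceil L/2\rceil$ times is at most $N3^u/u!=o(1)$. Otherwise all multiplicities are below $L/2\le\ln n$.

**World 0.** Let $f(b)$ be the number of provider tuples with key $b$, so that $Z=\sum_jf(b_j)^{k-1}$. By (3),

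$$\mathbb E f(b_j)^{k-1}\le\sum_b\mathbb E\Big[f(b)^{k-1}\Big(\frac2N+\theta H^-_{ba_j}\Big)\Big].$$

The variable $f(b)$ is binomial with mean at most $2r/N\le1$, so its $(k-1)$-th moment is $O(r/N)$. This remains true given any value $a_j\ne b$. Since $H^-$ has zero diagonal and $\theta\|H^-e_a\|_1\le c$, the sum is $O(r/N)$. By (1), $\mathbb EZ=O(\sqrt{N/L})$. Markov's inequality gives the claim.

**World 1.** We have $Z\ge\#\{j:b_j=a_j\}$. Given the provider keys, these events are independent, with probabilities at least $\theta H^+_{a_ja_j}$. The $a_j$ are i.i.d., so the number of events stochastically dominates a $\mathrm{Binomial}(T,\ \theta\operatorname{tr}H^+/N)$ variable. Its mean is at least $T\theta/4=c\sqrt N/4$. Chebyshev's inequality gives the claim. ∎

**Proof of Theorem 2.** Suppose the error is at most $c\sqrt N/20$. By Lemma B.6, the event $\hat Z>c\sqrt N/16$ has probability at most $1/3+o(1)$ in world $0$ and at least $2/3-o(1)$ in world $1$. This contradicts Lemma B.5. Since $\sqrt N=\Theta(\mathcal E^-)$, the theorem follows. ∎

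## C Error of Linear Regression

We prove Corollary 3.

**Upper bounds.** Estimate the count and the sums of $x$, $y$, $x^2$ and $xy$. By Theorem 1, all five have error at most $\alpha=\tilde O(\mathcal E)=o(n)$ with probability at least $0.95$.

The count is at least $n/2$, so the four means have error $O(\alpha/n)$. The slope is the covariance divided by a variance of at least $1/2$, so it also has error $O(\alpha/n)$. With a shared seed, the CountSketch variance bound gives the same conclusion with $\alpha=\tilde O(\sqrt n)$.

**Lower bound.** Let $n_0=\lceil n/4\rceil$, and reserve $2n_0$ keys. Place each reserved key once in each relation, with $y=0$. Set $x=1$ on half of them and $x=-1$ on the other half. Adding these fixed tuples before running a mechanism preserves privacy and appendability.

Apply Appendix B to the resulting mechanisms, with size bounds $\lfloor n/3\rfloor$ and $\lfloor d/3\rfloor$ unreserved keys. Give the new requester tuples $y=1$ and the new provider tuples $x=1$. Let $Z$ be the count of their join. On the full join,

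$$\text{slope}=\frac Z{2(n_0+Z)},\qquad \operatorname{Var}(x)=1-\Big(\frac Z{2n_0+Z}\Big)^2 .$$

By (2) and (3), both worlds have $\mathbb EZ\le T(\theta+6r/N)=O(\sqrt N)=o(n)$. With probability $1-o(1)$ we therefore have $Z\le n_0$, and the input is well-conditioned.

By Lemma B.6, with probability $1-o(1)$ the slope is at most $c\sqrt N/(200n_0)$ in world $0$ and at least $c\sqrt N/(32n_0)$ in world $1$. An estimator with error below a third of this gap would distinguish the worlds, contradicting Lemma B.5. The slope error is thus

$$\Omega(\sqrt N/n)=\tilde\Omega\big(\min\{\sqrt d/n,\ n^{-1/4}\}\big).\qquad∎$$
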